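# Minimax Rank Testing for High-Dimensional Gaussian Tensor-Valued Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hypothesis that the mean of tensor-valued data has rank at most $K$, when the noise is Gaussian with known separable covariance. For $p\times\cdots\times p$ tensors of fixed order $d\ge3$ and large $p$, we determine up to constants the smallest squared standardized distance from the null that a test can detect. For CP rank $K\le c\,p^{d-1}$, it is $p^{d/2}+Kp$. For Tucker rank $(K,\dots,K)$ with $K\le p/4$, it is
$$p^{d/2}+\min\Big\{\sqrt{pK^{d+1}},\ \frac{Kp^{d/2}}{\log^2(2K)}\Big\}.$$
No sparsity or singular value condition is imposed. Cui, Li, Li and Xue (2024) obtained the oracle rate for sparse mean matrices. Our results show that for tensors this rate, $p^{d/2}$, is attainable exactly when $K=O(p^{d/2-1})$ for CP rank and $K=O(p^{(d-1)/(d+1)})$ for Tucker rank. The minimum discrepancy test, suitably calibrated, is rate optimal throughout the CP range. For Tucker rank it is rate optimal exactly when $K=O(p/(\log p)^{4/(d-1)})$.

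## 1 Introduction

Many observations now come as arrays. A grey image is a matrix, while a colour image, a hyperspectral image or a volumetric scan is a tensor. The mean of such an array is usually modelled as having low rank, and it is natural to ask how small a violation of that model can be detected.

For vectors, the sum-of-squares tests of Bai and Saranadasa (1996) and Chen and Qin (2010) detect a mean whose squared norm has order $\sqrt{\operatorname{tr}(\Sigma^2)}/n$. For matrices of fixed size, Cragg and Donald (1997) test the rank by minimum discrepancy, and Chen and Fang (2019) treat the full composite null. Cui, Li, Li and Xue (2024) let the size grow. They justify the minimum discrepancy test for dimensions of order $o(n^{1/4})$ and propose a new statistic for larger ones. With known singular vectors, or sparse ones that can be estimated accurately, their statistic detects departures from rank $K$ at the scale $\sqrt{\operatorname{tr}(\Sigma^2)}/n$. We call this the oracle rate. Their motivating examples include tensors, but their results concern matrices, and they give no lower bound.

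The tensor literature mostly treats other questions. Detection of a spike against a zero mean is studied by Montanari and Richard (2014), Perry, Wein and Bandeira (2020), and Azaïs, Dalmao and De Castro (2026). Zhang and Xia (2018) study estimation, and Han, Chen and Zhang (2022) study consistent rank selection in factor models. We know of no earlier minimax rate for the composite hypothesis that a mean tensor has rank at most $K$.

The closest minimax results concern vectors and matrices. Carpentier and Verzelen (2019) find the rate for testing sparsity. Thépaut and Verzelen (2021) estimate Schatten norms and singular values of a noisy matrix. Wang (2026) gives a moment-matching lower bound for testing the rank of a quantum state. In the first two problems, the best procedures gain logarithmic factors over plug-in methods.

We find the minimax rate for both standard notions of tensor rank, for cubical tensors with Gaussian noise and known separable covariance. The oracle rate survives without sparsity up to a rank that is a power of the dimension. Beyond that rank, no test attains it. In contrast with the problems above, there is no logarithmic gain over the plug-in method, except for Tucker ranks within a logarithmic factor of $p$.

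Our lower bounds use moment matching, following Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2019). The Tucker bound needs a further idea, because all components of the mean share the same subspaces, and revealing these subspaces would cost a factor $\log^2K$. We keep them hidden and show that their posterior distribution stays diffuse. This step is in the spirit of the cavity and overlap arguments of El Alaoui, Krzakala and Jordan (2020).

Section 2 sets up the problem. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Background

Let $\mathcal X_1,\dots,\mathcal X_n\in\mathbb R^{p_1\times\cdots\times p_d}$, where $d\ge3$ is fixed and $p_1\ge\cdots\ge p_d$. We work under the following assumption.

**A1.** The observations are independent, $\operatorname{vec}(\mathcal X_i)\sim N(\operatorname{vec}(\Pi^0),\Sigma)$, and $\Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_d$ is known and positive definite.

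We test $H_0:\Pi^0\in\Theta$ for two choices of $\Theta$:

- $\Theta_K^{\rm CP}$, the sums of at most $K$ tensors of the form $x_1\otimes\cdots\otimes x_d$;
- $\Theta_K^{\rm Tk}$, the tensors whose $d$ unfoldings all have rank at most $K$.

Both sets are invariant under invertible linear maps of each mode. The sample mean is sufficient, so after whitening we observe
$$Y=\Pi+Z,\qquad \operatorname{vec}(\Pi)=\sqrt n\,\Sigma^{-1/2}\operatorname{vec}(\Pi^0),$$
where $Z$ has independent standard normal entries. Put
$$\delta^2(\Pi)=\inf_{B\in\Theta}\|\Pi-B\|_F^2,\qquad T_K=\delta^2(Y).$$
Thus $T_K$ is the minimum discrepancy statistic. The risk of a possibly randomized test $\psi$ at separation $r$ is
$$\sup_{\Pi\in\Theta}E_\Pi\psi+\sup_{\delta^2(\Pi)\ge r}E_\Pi(1-\psi).$$
The *minimax separation* $r^*(\Theta)$ is the infimum of those $r$ for which some test has risk at most $1/2$.

### 2.2 Notations

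Let $D=p_1\cdots p_d$ and $m=p_3\cdots p_d$. In our units the oracle rate is $\sqrt D$. The unfolding $\Pi_{(l)}$ is the $p_l\times(D/p_l)$ matrix whose rows are indexed by mode $l$.

We write $\sigma_j$ and $\lambda_j$ for singular values and eigenvalues in decreasing order, $\|\cdot\|_2$ for the operator or Euclidean norm, and $\gamma$ for standard Gaussian measure. The $(1-\alpha)$ quantile of $\chi^2_k$ is $\chi^2_{k,1-\alpha}$. Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, depend only on $d$ and on any fixed parameters named in the statement.

## 3 Methodology

We consider the following ranges, where $c_d$ is a small constant and $p_0(d)$ is a large one.

**A2.** (CP rank) $1\le K\le c_dD/p_1$.

**A3.** (Tucker rank) $p_1=\cdots=p_d=p\ge p_0(d)$ and $1\le K\le p/4$.

*Remark.* Every tensor has CP rank at most $D/p_1$, and every unfolding of a cubical tensor has rank at most $p$. So both assumptions cover all ranks up to a constant fraction of the largest possible one.

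### 3.1 Minimum Discrepancy Test with Diverging Dimensions

**Theorem 1.** *Assume A1 and fix $\alpha\in(0,1/2)$.*

*(i) For $\Theta_K^{\rm CP}$, the test that rejects when $T_K>\chi^2_{D,1-\alpha}$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\delta^2(\Pi)\ge C(\sqrt D+Kp_1)$.*

*(ii) For $\Theta_K^{\rm Tk}$ under A3, the test that rejects when $T_K>\chi^2_{D-K^d,1-\alpha}$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\delta^2(\Pi)\ge C(p^{d/2}+\sqrt{pK^{d+1}})$.*

Theorem 1 needs no relation between $n$ and the dimensions. The term $\sqrt{pK^{d+1}}$ is the geometric mean of $K^d$, the dimension of the core, and $Kp$, the order of the dimension of the subspaces.

### 3.2 The Lower Bound for CP Rank

**Theorem 2.** *Assume A1 and A2. If $m\ge K^\varepsilon$ for a fixed $\varepsilon>0$, then*
$$r^*(\Theta_K^{\rm CP})\ge c\big(\sqrt D+K\sqrt{p_1p_2}\big).$$
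*For arbitrary $m$, the bound holds with $K$ replaced by $K/\log^2(2K)$.*

In the proof, the null mean is a sum of random rank-one terms, and the alternative contains a dense Gaussian tensor. Matching $L$ moments costs a factor $L^2$ in separation. The modes beyond the second make high moments so hard to estimate that a bounded $L$ suffices when $m\ge K^\varepsilon$.

### 3.3 The Lower Bound for Tucker Rank

**Theorem 3.** *Under A1 and A3,*
$$r^*(\Theta_K^{\rm Tk})\ge c\Big(p^{d/2}+\min\Big\{\sqrt{pK^{d+1}},\ \frac{Kp^{d/2}}{\log^2(2K)}\Big\}\Big).$$

The second entry of the minimum is smaller only when $K$ is within a logarithmic factor of $p$. In that range a different test is needed.

**Proposition 1.** *Assume A1, A3 and $K\ge\sqrt p$. There is a test of $\Theta_K^{\rm Tk}$ whose risk at separation $CKp^{d/2}/\log^2K$ tends to zero as $p\to\infty$, uniformly in $K$.*

This test applies the moment estimators of Thépaut and Verzelen (2021) to each unfolding, after a preconditioning step that preserves rank. The next result shows that recalibrating $T_K$ cannot replace it.

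**Proposition 2.** *Assume A1 and A3, and let $p\to\infty$ with $\sqrt{pK^{d+1}}/p^{d/2}\to\infty$. Consider any test of $\Theta_K^{\rm Tk}$ of fixed level $\alpha<1$ that rejects when $T_K$ exceeds a nonrandom critical value. Its power tends to zero along some alternatives with $\delta^2(\Pi)\ge c\sqrt{pK^{d+1}}$.*

### 3.4 The Minimax Rates

**Theorem 4.** *Assume A1.*

*(i) Under A2, if $p_1/p_2$ is bounded and $m\ge K^\varepsilon$, then $r^*(\Theta_K^{\rm CP})\asymp\sqrt D+Kp_1$. In particular, for cubical tensors under A2 alone,*
$$r^*(\Theta_K^{\rm CP})\asymp p^{d/2}+Kp .$$
*The minimum discrepancy test attains this rate.*

*(ii) Under A3,*
$$r^*(\Theta_K^{\rm Tk})\asymp p^{d/2}+\min\Big\{\sqrt{pK^{d+1}},\ \frac{Kp^{d/2}}{\log^2(2K)}\Big\}.$$
*As $p\to\infty$, a minimum discrepancy test with nonrandom critical value can attain this rate if and only if $K=O(p/(\log p)^{4/(d-1)})$.*

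For $p\times p\times p$ tensors the rates are as follows. The CP rate $Kp$ continues up to $K=c_3p^2$.

| Range of $K$ | CP rank | Tucker rank |
|---|---|---|
| $K\le p^{1/2}$ | $p^{3/2}$ | $p^{3/2}$ |
| $p^{1/2}\le K\le p/\log^2p$ | $Kp$ | $K^2p^{1/2}$ |
| $p/\log^2p\le K\le p/4$ | $Kp$ | $Kp^{3/2}/\log^2p$ |

## 4 Conclusion

We have determined how far the oracle rate for rank testing extends to cubical Gaussian tensors, and what replaces it afterwards. The lower bounds remain valid in any larger model, such as one with unknown covariance or non-Gaussian noise. The upper bounds are proved only under A1, and we do not claim that $T_K$ can be computed efficiently.

Two gaps remain for CP rank. When $m$ is bounded, as for three-channel images, our bounds differ by a factor $\log^2(2K)$. When $p_1\gg p_2$, they can differ by a factor $\sqrt{p_1/p_2}$.

## Appendix: Proofs

We use two standard facts.

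First, let $H$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Its singular values lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$, and $E\sigma_b(H)\ge\sqrt a-\sqrt b$ (Davidson and Szarek, 2001).

Second, suppose that priors $\pi_0,\pi_1$ induce laws $\mathbb P_0,\mathbb P_1$ of $Y$, and that
$$\pi_0(\Theta)\ge0.9,\qquad \pi_1(\delta^2\ge r)\ge0.9,\qquad {\rm TV}(\mathbb P_0,\mathbb P_1)\le0.1. \tag{1}$$
Then every test has risk at least $0.7$ at separation $r$, so $r^*\ge r$.

### A.1 Proof of Theorem 1

Zhang and Kileel (2023) give covering bounds for polynomial images, including CP tensors. We need a bound that does not involve the ambient dimension, and it follows from two classical results.

**Lemma 1.** *Let $f:\mathbb R^s\to\mathbb R^D$ be a polynomial map of degree at most $b$. With probability at least $1-e^{-t^2/2}$,*
$$|\langle Z,f(x)\rangle|\le\big(C\sqrt{s\log(2b)}+t\big)\|f(x)\|_2\quad\text{for all }x .$$

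*Proof.* Let $S$ be the set of unit vectors $f(x)/\|f(x)\|_2$, and let $H_v=\{g:\langle g,v\rangle>0\}$.

Any $M\ge s$ polynomials of degree at most $b$ in $s$ variables have at most $(8ebM/s)^s$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Applied to the polynomials $\langle g_j,f(x)\rangle$, this shows that $\{H_v:v\in S\}$ has VC dimension at most $v_0=Cs\log(2b)$.

In a class of VC dimension at most $v_0$, a family that is $\epsilon$-separated in probability has at most $e(v_0+1)(2e/\epsilon)^{v_0}$ members (Haussler, 1995). Moreover,
$$\gamma(H_v\triangle H_{v'})=\angle(v,v')/\pi\ge\|v-v'\|_2/\pi .$$
So $S$ has $\epsilon$-nets of logarithmic size at most $Cv_0\log(C/\epsilon)$. Dudley's integral gives $E\sup_{v\in S}|\langle Z,v\rangle|\le C\sqrt{v_0}$, and Gaussian concentration finishes the proof. ∎

Under A3, let $\mathcal P$ be the set of projections $P_1\otimes\cdots\otimes P_d$ in which each $P_l$ is an orthogonal projection of rank $K$. The set $\Theta_K^{\rm Tk}$ is the union of their ranges.

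**Lemma 2.** *For fixed $\alpha$, with probability at least $1-\alpha$,*
$$\sup_{P\in\mathcal P}\|PZ\|_F^2\le K^d+C\big(\sqrt{pK^{d+1}}+Kp\big).$$

*Proof.* Write $P_l=U_lU_l^\top$ with $U_l$ in the operator norm unit ball of $\mathbb R^{p\times K}$. A volume argument shows that $\mathcal P$ has $2^{-j}$-nets in operator norm of size at most $e^{CKpj}$ for $j\ge1$. At level $j=0$ one point suffices.

If $\|P-P'\|_2\le\epsilon$, then $\operatorname{tr}(P-P')=0$ and $\|P-P'\|_F\le\epsilon\sqrt{2K^d}$. Bernstein's inequality gives
$$|\langle Z,(P-P')Z\rangle|\le C\epsilon(\sqrt{K^dt}+t)$$
with probability at least $1-2e^{-t}$. Apply this to all links between levels $j-1$ and $j$, with $\epsilon=3\cdot2^{-j}$ and $t=CKpj$, and sum over $j$. At the initial point, $\|PZ\|_F^2\sim\chi^2_{K^d}$. ∎

*Proof of (i).* Under the null, $T_K\le\|Z\|_F^2\sim\chi^2_D$.

Suppose $\delta^2(\Pi)\ge r$. As $B$ ranges over $\Theta_K^{\rm CP}$, the difference $\Delta=\Pi-B$ is a polynomial of degree $d$ in at most $dKp_1$ variables. By Lemma 1, with probability at least $1-\alpha/2$ we have $|\langle Z,\Delta\rangle|\le w\|\Delta\|_F$ for all $B$, where $w^2=CKp_1$. If $r\ge16w^2$, then
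$$T_K=\inf_B\big(\|Z\|_F^2+2\langle Z,\Delta\rangle+\|\Delta\|_F^2\big)\ge\|Z\|_F^2+r/2 .$$
The critical value is at most $D+C\sqrt D$, and $\|Z\|_F^2\ge D-C\sqrt D$ with probability at least $1-\alpha/2$. This proves the claim.

*Proof of (ii).* Under the null, $P\Pi=\Pi$ for some $P\in\mathcal P$, so $T_K\le\|(I-P)Z\|_F^2\sim\chi^2_{D-K^d}$.

In general, with $\Delta_P=(I-P)\Pi$,
$$T_K=\min_{P\in\mathcal P}\big(\|Z\|_F^2-\|PZ\|_F^2+2\langle Z,\Delta_P\rangle+\|\Delta_P\|_F^2\big).$$
Here $\Delta_P$ is a polynomial of degree $2d$ in the $dKp$ entries of $U_1,\dots,U_d$, and $\|\Delta_P\|_F^2\ge r$. If $r\ge CKp$, Lemmas 1 and 2 give, with probability at least $1-\alpha$,
$$T_K\ge D-K^d+r/2-C\big(\sqrt D+\sqrt{pK^{d+1}}+Kp\big).$$
Finally, $Kp\le\sqrt{pK^{d+1}}$ if $K^{d-1}\ge p$, and $Kp\le p^{3/2}\le p^{d/2}$ otherwise. ∎

### A.2 Proof of Theorem 2

Let $G$ be a standard Gaussian tensor. Since $\Theta_{2K}^{\rm CP}$ is a cone, the squared distance from $G$ to it equals $\|G\|_F^2-\sup_v\langle G,v\rangle^2$, where $v$ ranges over its unit elements. By Lemma 1 and A2, with $c_d$ small,
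$$P\big\{\operatorname{dist}^2(G,\Theta_{2K}^{\rm CP})\ge D/2\big\}\ge0.95. \tag{2}$$

**Step 1: the term $\sqrt D$.** Compare $\Pi=0$ with $\Pi=\tau G$, where $\tau^2=0.1/\sqrt D$. The chi-square divergence is $(1-\tau^4)^{-D/2}-1\le e^{0.01}-1$. By (1) and (2), $r^*\ge\sqrt D/20$.

**Step 2: one rank-one term.** Let $x=x_1\otimes\cdots\otimes x_d$, with independent factors uniform on the unit spheres, and let $x'$ be an independent copy. The density of $\sqrt\theta\,x+Z$ with respect to $\gamma$ is
$$\ell_\theta=\sum_{k\ge0}\theta^kh_k,\qquad h_k(y)=\frac{E\,{\rm He}_{2k}(\langle y,x\rangle)}{(2k)!},$$
where ${\rm He}_j$ are the Hermite polynomials. The $h_k$ are orthogonal in $L^2(\gamma)$, with
$$h_0=1,\qquad h_1(y)=\frac{\|y\|_F^2-D}{2D},\qquad \|h_k\|^2=\frac{E\langle x,x'\rangle^{2k}}{(2k)!}.$$

Put $\Lambda=\sqrt{p_1p_2}/2$. The moments $E\langle x_j,x_j'\rangle^{2k}$ are nonincreasing in $k$ and at most $(2k-1)!!/p_j^k$. Also $((2k-1)!!)^2\le(2k)!$. Therefore
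$$\sum_{k>L}\Lambda^{2k}\|h_k\|^2\le4^{-L}\prod_{j\ge3}E\langle x_j,x_j'\rangle^{2L}\le4^{-L}\min\Big\{1,\Big(\frac{(2L)^{d-2}}m\Big)^L\Big\}. \tag{3}$$

We choose $L$ so that (3) is at most $K^{-2}$. The choice $L=\lceil\log_2(2K)\rceil$ always works. If $m\ge K^\varepsilon$, then $L=\lceil4/\varepsilon\rceil$ works as soon as $K^{\varepsilon/2}\ge(2L)^{d-2}$, and for smaller $K$ the first choice is bounded. So $L$ is bounded in terms of $(d,\varepsilon)$ when $m\ge K^\varepsilon$.

**Step 3: the priors.** Markov's inequality for polynomials states that $|f'(0)|\le2L^2\Lambda^{-1}\sup_{[0,\Lambda]}|f|$ when $\deg f\le L$. Put $\kappa=K\Lambda/(20L^2)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[0,\Lambda]$, of total variation at most $K/10$, such that
$$\int f\,d\nu=\kappa f'(0)\qquad\text{whenever }\deg f\le L .$$
Taking $f=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $\bar\nu\le K/20$.

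Let $M$ be a large integer. Let $B^\pm$ be zero with probability $1-\bar\nu/M$, and otherwise let $B^\pm=\sqrt\theta\,x$ with $\theta\sim\nu^\pm/\bar\nu$. With independent copies and $\tau^2=\kappa/D$, define
$$\pi_0:\ \Pi=\sum_{i=1}^MB_i^+,\qquad\qquad \pi_1:\ \Pi=\sum_{i=1}^M\Big(B_i^-+\frac{\tau}{\sqrt M}G_i\Big).$$

Each sum $\sum_iB_i^\pm$ has at most $K$ nonzero terms with probability at least $0.95$. In particular $\pi_0(\Theta_K^{\rm CP})\ge0.95$. If $B\in\Theta_K^{\rm CP}$, then $\delta(B+\tau G)\ge\tau\operatorname{dist}(G,\Theta_{2K}^{\rm CP})$. So (2) gives $\pi_1(\delta^2\ge\kappa/2)\ge0.9$.

**Step 4: total variation.** Let $M\to\infty$ with everything else fixed. The densities of $B^++Z$ and $B^-+\tau G/\sqrt M+Z$ are, respectively,
$$1+\frac1M\int(\ell_\theta-1)\,d\nu^+\qquad\text{and}\qquad 1+\frac1M\Big(\kappa h_1+\int(\ell_\theta-1)\,d\nu^-\Big)+o(M^{-1}).$$
The remainder is in $L^1(\gamma)$, and comes from differentiating the Gaussian density in its variance. By the choice of $\nu$, the difference of the two densities is
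$$M^{-1}\sum_{k>L}\Big(\int\theta^kd\nu\Big)h_k+o(M^{-1}).$$

Now replace the $M$ summands one at a time. Adding independent summands cannot increase total variation, so
$${\rm TV}(\mathbb P_0,\mathbb P_1)\le\frac K{20}\Big(\sum_{k>L}\Lambda^{2k}\|h_k\|^2\Big)^{1/2}+o(1)\le0.05+o(1).$$
By (1), $r^*\ge\kappa/2=K\sqrt{p_1p_2}/(80L^2)$. ∎

### A.3 Proof of Theorem 3

We need moment-matched laws that also have small second moments. They come from a Jackson-type kernel.

**Lemma 3.** *There are absolute constants $\omega\in(0,1]$ and $C_1$ with the following property. For every $L\ge1$ there are probability measures $\mu_0,\mu_1$ on $[0,1]$, with equal moments up to order $L$, such that*
$$\mu_0(\{0\})\ge\omega,\qquad \operatorname{supp}\mu_1\subset\Big[\frac1{16L^2},1\Big],\qquad \int x^2d\mu_b\le\frac{C_1}{L^4}\quad(b=0,1).$$

*Proof.* Let
$$h(\phi)=\Big(\frac{\sin(L\phi/2)}{L\sin(\phi/2)}\Big)^6,$$
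a trigonometric polynomial of degree $3(L-1)$ with $h(0)=1$. For $-4L<j\le4L$, put $\phi_j=\pi j/(4L)$ and $x_j=\sin^2(\phi_j/2)$.

The functional $t\mapsto\sum_j(-1)^jt(\phi_j)$ vanishes on trigonometric polynomials of degree less than $4L$. Hence
$$\sum_j(-1)^jh(\phi_j)x_j^k=0\qquad(0\le k\le L).$$
So the even and the odd indices carry the same total weight $H\ge1$. Let $\mu_0$ put mass $h(\phi_j)/H$ at $x_j$ for even $j$, and let $\mu_1$ do the same for odd $j$.

We have $j^2/(4L)^2\le x_j\le(\pi j/(8L))^2$, and therefore $h(\phi_j)\le(4/|j|)^6$ for $j\ne0$. It follows that $H$ is bounded by an absolute constant and that $\sum_jh(\phi_j)x_j^2\le C_1L^{-4}$. ∎

**Lemma 4.** *If $V,V'$ are independent uniformly distributed $p\times K$ orthonormal frames and $K\le p/4$, then $E\exp(p\|V^\top V'\|_F^2/16)\le e^{K^2}$.*

*Proof.* Write $V'=H(H^\top H)^{-1/2}$ with $H$ standard Gaussian. By invariance, $E(H\mid V')=bV'$ for a scalar $b\ge E\sigma_K(H)\ge\sqrt p/2$. By Jensen's inequality, the expectation is at most $E\exp(\|V^\top H\|_F^2/4)=2^{K^2/2}$. ∎

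Below, $o(\cdot)$ and $O(\cdot)$ refer to $p\to\infty$, uniformly in $K$.

By Lemma 2, $\delta^2(G)\ge D/2$ with probability at least $0.9$. So Step 1 of Section A.2 gives $r^*\ge p^{d/2}/20$. This proves the theorem when $K<p^{(d-1)/(d+1)}$.

Assume from now on that $K\ge p^{(d-1)/(d+1)}$, and put $q=K^{d-1}$. Then $K\ge\sqrt p$ and $q\ge p$. In Step 5 we choose an integer $L$ and positive numbers $z,\eta$ that satisfy
$$z\le\min\Big\{\frac12,\frac{L^4p}{256C_1q}\Big\},\quad \eta\ge\frac{64dK}p,\quad zq\le\frac{p\eta K}{128},\quad \beta:=\frac{2z(\eta^{d-1}q+2L)}p\le\frac12. \tag{4}$$

**Step 1: the priors.** Rescale the measures of Lemma 3 to $[0,\sqrt z]$, and let $N=\lceil(1+\omega)K\rceil\le2K$. Draw the following independently:

- a uniform orthonormal frame $u_1,\dots,u_N$ in $\mathbb R^p$;
- uniform $p\times K$ orthonormal frames $V_2,\dots,V_d$;
- vectors $g_1,\dots,g_N\sim N(0,I_q)$;
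- numbers $\theta_1,\dots,\theta_N\sim\mu_b$.

With $V=V_2\otimes\cdots\otimes V_d$, let $\pi_b$ be the law of the tensor with first unfolding
$$\Pi_{(1)}=\sum_{i=1}^N\sqrt{\theta_i}\,u_i(Vg_i)^\top .$$

The other unfoldings always have rank at most $K$. Under $\pi_0$, the number of nonzero $\theta_i$ is binomial with mean at most $(1-\omega^2)K+1$. Hence $\pi_0(\Theta_K^{\rm Tk})=1-o(1)$.

Under $\pi_1$, every $\theta_i$ is at least $\sqrt z/(16L^2)$. Since $N\le2\sqrt q$, the matrix $(g_1,\dots,g_N)$ has smallest squared singular value at least $q/2$ with probability $1-o(1)$. On that event,
$$\delta^2(\Pi)\ge\sum_{j>K}\sigma_j^2(\Pi_{(1)})\ge\frac{\omega Kq\sqrt z}{32L^2}. \tag{5}$$

**Step 2: changing one coordinate.** We change the laws of $\theta_1,\dots,\theta_N$ from $\mu_0$ to $\mu_1$ one at a time. It suffices to show that each change costs $o(1/K)$ in total variation.

Consider the $i$th change, and reveal $(u_j,\theta_j)_{j\ne i}$. This can only increase total variation. The data then split into two parts. The first part, $Y'$, consists of the vectors
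$$Y_{(1)}^\top u_j=\sqrt{\theta_j}\,Vg_j+\text{noise},\qquad j\ne i .$$
The second part is the projection of $Y_{(1)}$ onto the orthogonal complement of these $u_j$. In orthonormal coordinates it is
$$Y''=\sqrt{\theta_i}\,u(Vg_i)^\top+\text{noise},$$
where $u$ is uniform on the unit sphere of $\mathbb R^{p'}$ and $p'=p-N+1\ge p/2$.

Given $V$ and the revealed variables, the two parts are independent. The law of $Y'$ is unaffected by the change. The cost is therefore at most the expected total variation between the two conditional laws of $Y''$. In both of these laws, $V$ has its posterior distribution given $Y'$ and the revealed variables.

By Lemma 3 and Hoeffding's inequality, $\sum_{j\ne i}\theta_j^2\le4C_1Kz/L^4$ outside an event of probability at most $\exp(-4C_1^2K/L^8)$. Fix values $(\theta_j)_{j\ne i}$ that satisfy this bound. By (4),
$$\sum_{j\ne i}\theta_j^2\le\frac p{64K^{d-2}}. \tag{6}$$

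**Step 3: the posterior stays diffuse.** For two draws $V,V'$, put
$$R=V^\top V',\qquad a_l=\|V_l^\top V_l'\|_F^2\le K,\qquad a=\|R\|_F^2=\prod_{l\ge2}a_l,\qquad A=\sum_{l\ge2}a_l .$$
Note that $\|R\|_2\le1$ and $a\le K^{d-2}A$. For independent standard Gaussian vectors $g,g'$ and $0\le t\le1/2$,
$$E\exp(\sqrt t\,g^\top Rg')=\det(I-tRR^\top)^{-1/2}\le e^{ta}. \tag{7}$$

Let $\mathcal L_V$ be the density of $Y'$ given $V$, with respect to $\gamma$, and let $\mathcal L$ be its prior average. By (6) and (7),
$$\int\mathcal L_V\mathcal L_{V'}\,d\gamma=\prod_{j\ne i}\det(I-\theta_j^2RR^\top)^{-1/2}\le e^{pA/64}.$$

Let $\varphi(Y')\in[0,1]$ be the probability that two independent posterior draws have $A>\eta K$. By the Cauchy–Schwarz inequality and Bayes' formula,
$$(E\varphi)^2=\Big(\int\mathcal L\varphi\,d\gamma\Big)^2\le\int\mathcal L^2\varphi\,d\gamma\le E_{\rm prior}\big[1\{A>\eta K\}\,e^{pA/64}\big].$$
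By Lemma 4 and (4), the right side is at most $\exp(-3p\eta K/64+dK^2)\le\exp(-p\eta K/32)$.

If $a>\eta^{d-1}q$, then some $a_l$ exceeds $\eta K$, and so $A>\eta K$. Thus two posterior draws, averaged over $Y'$, satisfy
$$P(a>\eta^{d-1}q)\le e^{-p\eta K/64}. \tag{8}$$

**Step 4: the cost of one change.** Given $Y'$, let $\ell_\theta$ be the density of $Y''$ with respect to $\gamma$ when $\theta_i=\theta$. By (7),
$$\int\ell_\theta\ell_{\theta'}\,d\gamma=E\big[\det(I-\theta\theta'\langle u,u'\rangle^2RR^\top)^{-1/2}\mid Y'\big]=\sum_{k\ge0}(\theta\theta')^kE[F_k\mid Y'].$$
Here $u'$ is an independent copy of $u$, the matrix $R$ comes from two posterior draws, and $F_k=F_k(R)\ge0$ is the Taylor coefficient after averaging over $u,u'$.

To bound $F_k$, write $(x)_k=x(x+1)\cdots(x+k-1)$. Since $\operatorname{tr}\{(RR^\top)^j\}\le a$ for all $j\ge1$, the coefficients of $\det(I-tRR^\top)^{-1/2}$ are at most those of $(1-t)^{-a/2}$, namely $(a/2)_k/k!$. Also $E\langle u,u'\rangle^{2k}=(1/2)_k/(p'/2)_k$. Hence
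$$F_k\le\prod_{j=0}^{k-1}\frac{a+2j}{p'+2j}. \tag{9}$$

The $k$th moments of $\mu_0$ and $\mu_1$ agree for $k\le L$, and they differ by at most $z^{k/2}$ for $k>L$. The squared $L^2(\gamma)$ distance between the two conditional densities is therefore at most
$$E\Big[\sum_{k>L}z^kF_k\ \Big|\ Y'\Big].$$

Suppose first that $a\le\eta^{d-1}q$. Multiply each factor in (9) by $z$. The first $L+1$ factors are then at most $\beta$, and every later one is at most $z\max(1,a/p')\le1/2$. So the sum is at most $2\beta^{L+1}$.

For any $a$, the sum is at most $e^{za}\le e^{zq}\le e^{p\eta K/128}$, by (7) and (4).

Combining these two bounds with (8) and Jensen's inequality, one change costs at most
$$e^{-4C_1^2K/L^8}+\big(2\beta^{L+1}+e^{-p\eta K/128}\big)^{1/2}. \tag{10}$$

**Step 5: the parameters.** Let $c_0>0$ be a small constant depending on $d$.

*Case $K\le p^{3/4}$.* Take
$$L=6,\qquad \eta=64d\,p^{-1/4},\qquad z=c_0p/q .$$
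Then $\beta=O(p^{-1/2})$, $zq=c_0p$ and $p\eta K\ge p^{5/4}$. So (4) holds for large $p$, and (10) is $O(p^{-7/4})=o(1/K)$. The bound (5) has order $K\sqrt{pq}=\sqrt{pK^{d+1}}$.

*Case $K>p^{3/4}$.* Take
$$L=\lceil5\log K\rceil,\qquad \eta=\frac{64dK}p,\qquad z=c_0\,\frac pq\,\min\{L^4,(p/K)^{d-1}\}.$$
Now $q\ge p^{3/2}$, so $z=o(1)$. Also $zq\le c_0L^4p$, while $p\eta K=64dK^2\ge p^{3/2}$. Finally,
$$\beta\le2c_0(64d)^{d-1}+4c_0L^5/q\le1/2 .$$
So (4) holds for large $p$, and (10) is $O(K^{-3/2})$. The bound (5) has order $\min\{\sqrt{pK^{d+1}},\,Kp^{d/2}/\log^2K\}$.

In both cases ${\rm TV}(\mathbb P_0,\mathbb P_1)=o(1)$, and (1) completes the proof. ∎

### A.4 Proof of Proposition 1

The truncated higher-order SVD gives $\delta^2(\Pi)\le\sum_l\sum_{j>K}\sigma_j^2(\Pi_{(l)})$ (De Lathauwer, De Moor and Vandewalle, 2000). It therefore suffices to test each unfolding.

Write a transposed unfolding of $\Pi$ as $M\in\mathbb R^{Q\times p}$, with $Q=p^{d-1}$. Put $s=\sqrt{pQ}=p^{d/2}$ and $\Gamma=M^\top M$. We test $\operatorname{rank}M\le K$ against
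$$\sum_{j>K}\lambda_j(\Gamma)\ge CKs/\log^2K .$$
By adding and subtracting independent Gaussian noise, and rescaling $M$ by $\sqrt2$, we may assume that we have two independent observations $X_b=M+Z_b$, $b=1,2$.

**Preconditioning.** Let $\hat\Gamma=X_1^\top X_1-QI$. With probability $1-o(1)$, we have $\|Z_1^\top Z_1-QI\|_2\le8s$, and the projection of $Z_1$ on the range of $M$ has operator norm at most $3\sqrt p$. For unit $v$, the cross term in $v^\top\hat\Gamma v$ is then at most $6\sqrt p\|Mv\|_2\le\|Mv\|_2^2/2+18s$ in absolute value. Hence
$$\tfrac12\Gamma-26sI\preceq\hat\Gamma\preceq\tfrac32\Gamma+26sI .$$
We work on this event.

Reject at once if $\lambda_{K+1}(\hat\Gamma)>26s$, which cannot happen under the null. If we do not reject, then $\lambda_{K+1}(\Gamma)\le104s$.

Put $W=(\hat\Gamma/s+27I)^{-1/2}\preceq I$, and let $Z_3$ be fresh noise. Given $X_1$, the matrix $X_2W+Z_3(I-W^2)^{1/2}$ equals $MW$ plus standard Gaussian noise.

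Let $x_j=\sigma_j^2(MW)/(2s)$. We have $\frac12(\Gamma/s+I)\preceq W^{-2}\preceq53(\Gamma/s+I)$, and $\sigma_j^2(MW)=\lambda_j(\Gamma^{1/2}W^2\Gamma^{1/2})$. It follows that $x_j\in[0,1]$, and that $x_j\ge c\lambda_j(\Gamma)/s$ for $j>K$. Under the null, at most $K$ of the $x_j$ are nonzero.

**A polynomial.** For an integer $J\ge2$, define a polynomial $f$ of degree $J-1$ by
$$f(\sin^2\phi)=1-\Big(\frac{\sin J\phi}{J\sin\phi}\Big)^2=\frac4{J^2}\sum_{k=1}^{J-1}(J-k)\sin^2k\phi .$$
Then $f(0)=0$, and on $(0,1]$,
$$0\le f\le1,\qquad f(x)\ge1-\frac1{J^2x},\qquad f(x)\ge c_1\min(1,J^2x).$$
For $J^2x\ge2$, the last bound follows from the previous one. For $J^2x<2$, it follows from the terms with $k\le J/2$ in the sum.

Let $F=\sum_jf(x_j)$. Under the null, $F\le K$. Under the alternative, put $\epsilon=\sum_{j>K}x_j$ and $t=x_{K+1}$, and suppose that $c_1\epsilon\ge2K/J^2$.

- If $J^2t\le1$, then $F\ge c_1J^2\epsilon\ge2K$.
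- If $J^2t>1$, then $F\ge K(1-1/(J^2t))+c_1\epsilon/t\ge K+K/J^2$.

**Estimating $F$.** Suppose a $Q\times p$ matrix $B$, with $Q\ge p$, is observed in standard Gaussian noise. Theorem 3.3 of Thépaut and Verzelen (2021) gives unbiased estimators $U_k$ of $\sum_j\sigma_j^{2k}(B)$, for $k\ge2$, with
$$\operatorname{Var}U_k\le C^k\Big[(pQ)^k+Q\sum_j\sigma_j^{4k-4}(B)+\sum_j\sigma_j^{4k-2}(B)+Q^kk^{3k}+k^{6k}\Big].$$
For $B=MW$ we have $\|B\|_2^2\le2s$, so this is at most $(Cs^2)^k$ when $k^3\le p$. For $k=1$, the centred sum of squares has variance at most $10s^2$.

Since $|f|\le1$ on $[0,1]$, its coefficients are at most $C^J$ in absolute value. So $F$ has an unbiased estimator $\hat F$ with standard deviation at most $C_2^J$, for an absolute constant $C_2>1$, provided $J^3\le p$.

Take $J=\lfloor\log K/(2\log C_2)\rfloor$. The standard deviation is then at most $\sqrt K=o(K/J^2)$. Reject when $\hat F>K+K/(2J^2)$. The condition $c_1\epsilon\ge2K/J^2$ holds under the alternative once $C$ is large, so Chebyshev's inequality finishes the proof. ∎

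### A.5 Proof of Proposition 2

Put $q=K^{d-1}$ and $\rho=K\sqrt{pq}$. The hypothesis implies that $q/p\to\infty$. Hence $Kp+\sqrt D=o(\rho)$.

Near a tensor $\Pi_1$ whose unfoldings all have rank exactly $K$, the null set is a smooth manifold of dimension $K^d+dK(p-K)$ (Koch and Lubich, 2010). Under the mean $t\Pi_1$ with $t\to\infty$, the statistic $T_K$ converges in law to a chi-square variable whose degrees of freedom equal the codimension. Any critical value of level $\alpha$ is therefore at least $D-K^d-o(\rho)$.

Now fix $P_2,\dots,P_d$. Then $Z$ reduces to a $p\times q$ standard Gaussian matrix $H$. The spectral distribution of $(HH^\top-qI)/\sqrt{pq}$ converges to the semicircle law (Bai and Yin, 1988). Since $K\le p/4$, the largest $K$ eigenvalues of $HH^\top$ sum to at least $K^d+c_2\rho$ with probability $1-o(1)$, for some $c_2>0$. Optimizing over $P_1$ gives
$$\delta^2(Z)\le\|Z\|_F^2-K^d-c_2\rho .$$

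Let $\Pi=\tau G$ with $\tau^2D=c_2\rho/4$. Then $T_K$ has the law of $(1+\tau^2)\delta^2(Z)$, so $T_K\le D-K^d-c_2\rho/2$ with probability $1-o(1)$. The average power under this prior thus tends to zero. By Lemma 2, $\delta^2(\Pi)\ge c_2\rho/8$ with prior probability at least $0.9$. ∎

### A.6 Proof of Theorem 4

Part (i) combines Theorem 1(i) and Theorem 2. In the cubical case $K\le p^{d-1}$, so $m=p^{d-2}\ge K^{1/2}$.

In part (ii), the lower bound is Theorem 3. The upper bound follows from Theorem 1(ii) when the first entry of the minimum is the smaller one. Otherwise $K\ge\sqrt p$ for large $p$, and Proposition 1 applies.

The ratio of the first entry to the second is $(K/p)^{(d-1)/2}\log^2(2K)$. It is bounded exactly when $K=O(p/(\log p)^{4/(d-1)})$, and then the test of Theorem 1(ii) is rate optimal. Along any subsequence where the ratio diverges, Proposition 2 shows that no nonrandom critical value gives the minimax rate. ∎
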